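# Pretraining on One Dataset Can Follow Any Path of Deep Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Longer pretraining does not always give a better representation. Liu, Long, Wang and Jordan (2019) saw transferability rise and then decline while source accuracy kept improving. This paper asks which histories of a representation can arise from gradient flow on one fixed dataset. We prove that 1) essentially all of them can. Take a deep tanh network, almost any initialization, and any continuous path of hidden weights that leaves the weights of two input coordinates in place. Adding finitely many examples of arbitrarily small total probability to any bounded source makes training follow that path at the prescribed speed. 2) In a two-layer ReLU network, any schedule of gaining and losing target tasks occurs in polynomial time, with binary labels, data independent of the initialization, and source loss decreasing to zero. A lost task cannot be recovered from a finite-precision checkpoint by a better fine-tuning method. 3) The kernel regime permits only polylogarithmically many such reversals at polynomial cost.

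## 1 Introduction

Pretraining produces a sequence of representations, and a practitioner must choose one to transfer. The usual choice is the last. Liu et al. (2019) found that this can be wrong: when a ResNet is pretrained on Food-101, its usefulness for CUB-200 peaks early and then falls. They suggested that networks acquire general knowledge first and dataset-specific knowledge later. Their theorems, for two-layer networks in the kernel regime, do not address this observation.

The observation raises a basic question. Do the architecture and the optimizer force any order on what a network learns and forgets? There are reasons to expect so. Training on a fixed dataset descends a fixed function. That function has a special form, being an average of losses on single examples. In a linear model, the weights never move back toward an earlier checkpoint, whatever the data.

We show that in deep tanh networks there is essentially no such order. Two input coordinates are set aside, and their weights barely move. All other hidden weights, in all layers, can be made to follow any continuous path. The dataset is fixed in advance and is arbitrarily close in total variation to a source of our choice. No weight decay, noise or overparametrization is used. Thus the limits on how transferability can evolve are those imposed by what the architecture can represent.

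This theorem is qualitative, and its data depend on the initialization. Our second theorem removes both drawbacks for a smaller family of paths, in the two-layer ReLU model of Liu et al. It yields a source on which a target goes from exponentially hard to easy and back, as often as we wish, while the source test loss decreases to zero. We also prove that the kernel approximation cannot reproduce these runs.

## 2 Related Work

Kornblith et al. (2019) found that better ImageNet models transfer better. Within one run, Neyshabur et al. (2020) saw transfer improve and plateau, whereas Liu et al. (2019) saw a peak. Wen et al. (2026) report that language models hop between modes of generalization during pretraining.

Existing analyses of the decline concern particular fine-tuning procedures in simplified models. Springer et al. (2025) prove growing sensitivity to updates in two-layer linear networks. Nwemadji et al. (2026) prove slowdowns of low-rank fine-tuning in single-index models, with pretraining represented by an alignment parameter. Rofin et al. (2026) study learning rates, using a diagonal network as a model. Panigrahi et al. (2025) show that intermediate checkpoints can be better teachers for distillation. We analyze the nonlinear pretraining run itself, obtain arbitrary schedules, and allow any downstream procedure.

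Work on conservation laws studies the span of the gradients over all possible data (Marcotte et al., 2023; Nguyen and Montúfar, 2026). That span describes where the weights can go if the data may change over time, as they do in iterative machine teaching (W. Liu et al., 2017). For fixed data, Lu et al. (2023) study when a chosen parameter can be made stationary, and Cazenavette et al. (2022) match trajectories numerically. Related universality results concern slices of a loss surface (Czarnecki et al., 2019) and risk as a function of dimension (Chen et al., 2021). To our knowledge, no earlier result realizes arbitrary trajectories of a deep network with one dataset.

Among our techniques, sending inputs to infinity to saturate sigmoids goes back to Cybenko (1989). Our rank lemma is a first-order relative of the identifiability theorems of Fefferman (1994) and Vlačić and Bölcskei (2021), and we derive it from Ax (1971). Boursier et al. (2022) used orthogonal inputs to solve ReLU dynamics. The hard periodic targets follow Song et al. (2017) and Shamir (2018).

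## 3 A Fixed Dataset Can Carry Its Own Curriculum

Labels enter the gradient of the squared loss linearly. By adding examples, we can therefore add to the loss approximately any linear combination of the functions $\theta\mapsto f(x;\theta)$. The difficulty is that a path needs different forces at different times, while this combination is fixed.

The network can keep time itself. In the plane of the two reserved coordinates, each first-layer unit changes sign along a line. Far from the origin these lines separate. Examples placed near a distant part of one line see a single unsaturated unit, and only while that line keeps its slope. Each slope thus acts as a clock: a slight rotation switches some examples off and others on.

We show that these examples can push the weights in every direction, and that the forces on the clocks can be balanced so that they keep the correct time. Analyticity then replaces the distant examples by examples in any chosen open set.

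## 4 When Is a Checkpoint Worth Keeping?

To measure transfer without fixing a fine-tuning method, we use targets that are easy with one feature and hard without it. Let $u_1,\dots,u_K$ be independent uniform unit vectors in $\mathbb R^k$, with $k\ge3$. Target $c$ places $z\sim\mathcal N(0,I_k)$ in the $c$-th block of $k$ input coordinates and zeros elsewhere. Its label $y\in\{\pm1\}$ satisfies
$$\mathbb E[y\mid z]=\varphi(\langle u_c,z\rangle),\qquad \varphi(s)=\operatorname{sign}(s)\quad\text{or}\quad\varphi(s)=\cos(\sqrt k\,s).$$
A predictor $\psi$ with values in $[-1,1]$ is scored by its correlation $\mathbb E[y\psi(z)]$.

Given a unit whose weights approximate $u_c$ to within $o(k^{-1/2})$, applying $\varphi$ to its preactivation achieves correlation $1-o(1)$ for the sign link and at least $1/2-o(1)$ for the cosine link. No target examples are needed. Without information about $u_c$, standard lower bounds apply.

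**Proposition 1 (Learning without the feature).** *Suppose a learner's side information is independent of $u_c$.*

1. *For the sign link, a learner with $n$ examples exceeds correlation $t>0$ with probability at most $2^ne^{-(k-2)t^2/2}$.*
2. *For the cosine link, there is a statistical-query oracle of tolerance $e^{-k/64}$ against which a learner making at most $e^{k/64}-1$ queries exceeds correlation $e^{-k/64}$ with probability at most $2e^{-k/64}$.*

We model a checkpoint *stored at precision $\Delta$* by adding independent $\mathcal N(0,\Delta^2)$ errors to its weights.

## 5 Theoretical Analysis

### 5.1 Setup

A source is a compactly supported distribution $P$ on $\mathbb R^d\times\mathbb R$, for example a finite dataset. Pretraining is gradient flow on
$$L_P=\tfrac12\,\mathbb E_P\,(f(x)-y)^2 .$$

The *deep network* has $H\ge2$ hidden layers, each of width at least two:
$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\tanh z^\ell,\qquad f=\langle a,h^H\rangle .$$
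Let $\theta\in\mathbb R^p$ collect all $W^\ell$ and $b^\ell$. Assume $d\ge2$, and call the first two columns of $W^1$ *reserved*. A continuous path in $\mathbb R^p$ is *admissible* if the reserved columns are constant along it. For inputs padded with two zeros, this places no restriction on the representations along the path.

The *two-layer network* is
$$f(x)=m^{-1/2}\sum_{r=1}^m a_r\max\{\langle w_r,x\rangle,0\}.$$
As in Liu et al. (2019), the signs $a_r=\pm1$ are not trained. We take half of them positive. Gradient flow here means any solution of the Clarke differential inclusion. The loss is nonincreasing along every solution (Davis et al., 2020).

### 5.2 Arbitrary Paths in Deep Networks

**Theorem 1 (Every admissible path is close to a pretraining run).** *Fix a head $a$ with no zero entry. For Lebesgue-almost every $\theta_0$, the following holds. Let $P$ be any source, $O\subset\mathbb R^d$ any nonempty open set, and $\varepsilon,\eta\in(0,1)$. Let $\gamma:[0,T]\to\mathbb R^p$ be any admissible path with $\gamma(0)=\theta_0$.*

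*In each case below there is a source*
$$\widehat P=(1-\eta')P+\eta'P',\qquad 0<\eta'\le\eta,$$
*with $P'$ supported on finitely many examples whose inputs lie in $O$, such that gradient flow on $\widehat P$ from $\theta_0$ behaves as follows.*

*(a) If the head is fixed, then $\theta(t)$ converges, and*
$$\|\theta(t)-\gamma(\min\{t,T\})\|\le\varepsilon\qquad\text{for all }t\ge0 .$$

*(b) If the head is also trained, starting from $a$, then for all $t\in[0,T]$,*
$$\|\theta(t)-\gamma(t)\|\le\varepsilon,\qquad \left\|\frac{a(t)}{\|a(t)\|}-\frac a{\|a\|}\right\|\le\varepsilon .$$

The path may loop, pause, retrace itself, or visit networks trained on unrelated tasks. Since the loss is smooth, gradient descent with a small enough step also follows it on $[0,T]$.

Part (b) leaves the norm of the head unspecified. That norm is constrained, because every run with a trained head obeys
$$\frac{d}{dt}\Big(\langle a,\dot a\rangle+\tfrac12\mathbb E f^2\Big)=\|\dot\theta\|^2+\|\dot a\|^2. \tag{1}$$

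Hessian eigenvalues on a target, gradient norms on a target, and target loss after a fixed number of fine-tuning steps are all continuous functions of the weights. These correspond to the flatness, Lipschitzness and transferability studied by Liu et al. By part (a), every curve that they trace jointly along an admissible path is approximated by a pretraining run.

Source performance can be decoupled from the representation as well. Suppose the inputs of $P$ vanish on the reserved coordinates. After an arbitrarily short lead-in, split the hidden layers into two disconnected halves. Let one half follow its ordinary training run on $P$. In the other half, set the last hidden layer to zero and let the earlier layers follow any admissible path. The risk on $P$ then follows an ordinary learning curve, while those layers acquire and discard arbitrary features.

### 5.3 Arbitrary Schedules at Polynomial Cost

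Theorem 1 gives no bound on the number of added examples or the size of their labels. The next theorem has explicit costs and uses one source for all small initializations.

**Theorem 2 (Any sequence of features in polynomial time).** *Let $v_1,\dots,v_J$ lie in the unit ball of $\mathbb R^n$, and let $\varepsilon\in(0,1)$. There is a source on $5J$ points of $\mathbb R^{n+3J}\times\{\pm1\}$, with $\|x\|\le2$, and there are $\Theta,\iota>0$ with the following properties.*

*The numbers $\Theta$, $1/\iota$ and the inverse probabilities of the points are at most $\operatorname{poly}(J/\varepsilon)$ and depend only on $J,\varepsilon$. For every even $m$ and every initialization with $\max_r\sqrt m\|w_r(0)\|\le\iota$, gradient flow on the two-layer network converges to zero loss. At time $t_j=(j+1)\Theta$, the normalized weights satisfy*
$$\Big\|\sqrt{Jm}\,w_r(t)-\big(\mathbb I\{a_r=1\}\,v_j,\ \bar w_r(t)\big)\Big\|\le\varepsilon\qquad\text{for all }r .$$
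*Here $\bar w_r(t)\in\mathbb R^{3J}$ is deterministic and depends on $v_1,\dots,v_J$ only through their Gram matrix. For $j=J$, the bound holds for all $t\ge t_J$.*

Gaussian initialization at an inverse-polynomial scale meets the hypothesis with high probability.

**Corollary 1 (Transferability can follow any schedule).** *Let $S_1,\dots,S_J\subset\{1,\dots,K\}$ be arbitrary and let $\Delta,\eta\in(0,1)$. For either network, with enough input coordinates and initialized as above, there are times $t_1<\dots<t_J$ and a source depending on $u_1,\dots,u_K$ such that, at time $t_j$:*

1. *If $c\in S_j$, a first-layer unit specified in advance has weights within $\Delta$ of $u_c/\sqrt K$ on block $c$.*
2. *If $c\notin S_j$, the law of the checkpoint stored at precision $\Delta$ is within $\eta$, in total variation, of a law that does not depend on $u_c$.*

*For the two-layer network, weights are normalized as in Theorem 2, the times are $\operatorname{poly}(J,m,1/\Delta,1/\eta)$, and the conclusions for $j=J$ persist through convergence.*

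Take $\Delta$ to be a small enough inverse polynomial in $k$ and $K$. Then the targets in $S_j$ are solved from checkpoint $j$ without examples. Every other target obeys Proposition 1, with $\eta$ added to the probabilities.

The schedule $S_1=\{1\}$, $S_2=\emptyset$ gives the rise and fall seen by Liu et al. Training loss equals source test loss here, so overfitting plays no part. The schedule $S_j=\{j\}$ gives each of the $J$ checkpoints a task with which none of the others helps.

### 5.4 Limits of the Kernel Regime

For a network linearized at initialization, gradient flow is $\theta(t)=\theta_\infty+e^{-tA}(\theta_0-\theta_\infty)$ with $A\succeq0$. Put $R=\|\theta_0-\theta_\infty\|$.

**Proposition 2 (Few reversals without feature learning).** *Let $\phi(t)$ be a fixed affine, $1$-Lipschitz function of this $\theta(t)$. Suppose that $\phi$ alternates in sign at $0<t_1<\dots<t_J$, where $J\ge2$, and that $|\phi(t_j)|\ge\varepsilon$ for all $j$. Then*
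$$J\le\big(1+\log_2(2R/\varepsilon)\big)\big(1+\log_{3/2}(t_J/t_1)\big).$$

The correlation of the linearized predictor with a target, minus a threshold, is such a function after scaling. With polynomial parameters it reverses only polylogarithmically often. In Theorem 2, alternating between $v_j=u$ and $v_j=0$ makes the correlation with the sign target reverse at every checkpoint, with inverse-polynomial amplitude.

## 6 Conclusion: Behind the Rise and Fall

Neither steady improvement nor a single peak of transferability is a law of gradient training. One fixed dataset can lead a deep network through essentially any sequence of representations. In a ReLU network it can create and destroy transferability at polynomial cost while the source is learned perfectly. An explanation of the regular curves seen in practice must therefore use properties of the data.

Our sources are constructed, and the results do not say which curves are typical. It remains open whether Theorem 1 has a version for deep ReLU networks, or one with polynomial bounds and data independent of the initialization.

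## A Proofs of the Results in Sections 4 and 5

### A.1 Proof of Theorem 1

The proof has four steps. 1) We construct terms of the loss that are gated by clocks. 2) We show that their gradients span all directions. 3) We combine them into a prescribed force along a curve. 4) We choose the curve and pass to a finite dataset.

Write $\vartheta$ for the trained parameters: $\theta$ in case (a), and $\theta$ together with the head in case (b). Gradients are with respect to $\vartheta$. Let $w_1,\dots,w_m$ be the rows of $W^1$, and define the clocks
$$\tau_i=-w_{i1}/w_{i2}.$$
For almost every $\theta_0$, all $w_{i2}$ are nonzero and the $\tau_i$ are distinct. Let $\Omega$ be the set of $\vartheta$ whose reserved columns lie in a small open ball around their initial values. Choose the ball so that, on $\Omega$, each $|w_{i2}|$ is bounded below and the $\tau_i$ lie in disjoint compact intervals $I_i$. The signs $\varsigma_{ij}=\operatorname{sign}(w_{j2}(\tau_i-\tau_j))$, for $j\ne i$, are then constant on $\Omega$.

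#### A.1.1 Gating by clocks

Call a smooth function on $\Omega$ *available* if, on every compact subset, it is a $C^1$ limit of finite linear combinations of the functions $f(x;\cdot)$ with $x\in O$. Available functions form a vector space closed under such limits.

In fact $f(x_0;\cdot)$ is available for every $x_0\in\mathbb R^d$. Otherwise, by the Hahn–Banach and Riesz theorems, some compactly supported finite vector measure annihilates $(f,\nabla f)(x;\cdot)$ for all $x\in O$ but not for $x_0$. This is impossible, because the pairing is real-analytic in $x\in\mathbb R^d$. It follows that $x$-derivatives of $f$, and their integrals over compact sets of inputs, are available too.

Let $G_i^\pm(x;\vartheta)$ be the output of the network when every first-layer unit $j\ne i$ is replaced by the constant $\pm\varsigma_{ij}$. It depends on $x$ only through $\tanh(\langle w_i,x\rangle+b^1_i)$. Write $\partial_2=\partial/\partial x_2$, and let $\mathcal M_i$ be the family of functions
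$$M(\vartheta)=\int_{\mathbb R}s^k\,\partial_2G_i^\pm(x+se_2;\vartheta)\,ds,\qquad k\ge0,\quad x\in\mathbb R^d, \tag{2}$$
with either sign. The integrands and their $\vartheta$-derivatives decay exponentially in $s$, locally uniformly on $\Omega$.

**Lemma 1.** *For $M\in\mathcal M_i$ and $\psi\in C^\infty(\mathbb R)$, the function $\psi(\tau_i)M$ is available.*

*Proof.* Fix $x$ and the sign in (2), and write $M_k$ for the $k$-th moment. Choose a smooth $\chi$, supported in a compact interval around $I_i$ that misses the other $I_j$, with $\chi^{(k)}=\psi$ on $I_i$. The function
$$A_R=\int\chi(s/R)\,\partial_2f(x+Re_1+se_2;\cdot)\,ds$$
is available. Let $R\to\pm\infty$ according to the chosen sign. All estimates below are in $C^1$ on a fixed compact subset of $\Omega$.

On the support of the integrand, unit $j\ne i$ has preactivation $Rw_{j2}(s/R-\tau_j)+O(1)$. This has sign $\pm\varsigma_{ij}$ and magnitude at least $c|R|$. Replacing $f$ by $G_i^\pm$ therefore causes an exponentially small error, since differentiation and integration cost only powers of $|R|$.

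Now substitute $s\mapsto R\tau_i+s$ and use $\langle w_i,e_1+\tau_ie_2\rangle=0$. Taylor's theorem for $\chi$ and $\chi'$ gives
$$\begin{aligned}A_R&=\int\chi(\tau_i+s/R)\,\partial_2G_i^\pm(x+se_2;\cdot)\,ds+O(e^{-c'|R|})\\&=\sum_{l=0}^k\frac{\chi^{(l)}(\tau_i)M_l}{l!\,R^l}+O(|R|^{-k-1}).\end{aligned}$$
The coefficient with $l=0$ is a limit of available functions. Subtract it, multiply by $R$, and repeat. Every coefficient is available, including $\psi(\tau_i)M_k$. ∎

#### A.1.2 The gated terms span all directions

Call $\vartheta\in\Omega$ *regular* if the equations
$$c_iM(\vartheta)+\langle\nabla M(\vartheta),\delta\vartheta\rangle=0\qquad(1\le i\le m,\ M\in\mathcal M_i) \tag{3}$$
have only the following solutions $(c,\delta\vartheta)$. In case (a), only zero. In case (b), only the multiples of the solution in which every $c_i=1$, $\delta\theta=0$, and the head varies by minus itself. That solution always exists, because each $M$ is linear in the head.

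Equivalently, the vectors $(M\mathbf e_i,\nabla M)$, with $\mathbf e_i$ the standard basis of $\mathbb R^m$, span all pairs $(\lambda,F)$ in case (a). In case (b) they span the hyperplane
$$\textstyle\sum_i\lambda_i=\langle a,F_a\rangle, \tag{4}$$
where $a$ is the current head and $F_a$ is the head component of $F$. Finitely many vectors suffice to span, so regularity is an open condition.

**Lemma 2.** *There is a set $B\subset\mathbb R^p$, contained in a countable union of submanifolds of codimension at least two, such that $\vartheta\in\Omega$ is regular whenever $\theta\notin B$ and the head is a positive multiple of the initial head.*

*Proof.* Call $i$ *good* if the entries of column $i$ of $W^2$ are linearly independent over $\mathbb Q$, and *bad* otherwise. Let $D_i$ be the difference between the values of $G_i^+$ when unit $i$ is set to $1$ and to $-1$. Let $B$ consist of the $\theta$ for which, for some choice of the signs $\varsigma_{ij}$, one of the following holds:

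- some $W^\ell$ with $\ell\ge3$ has a zero column or $\mathbb Q$-linearly dependent rows;
- two indices are bad;
- some $i$ is bad and $D_i=0$.

All widths are at least two, so the first two cases are countable unions of linear subspaces of codimension at least two.

For the third case, it suffices to show that the analytic function $D_i$ does not vanish identically on a hyperplane defined by a rational relation in column $i$. Choose a column in that hyperplane with a nonzero entry $j$. Choose the later layers so that the output is strictly monotone in second-layer unit $j$, and saturate the other second-layer units with large biases. Then $D_i\ne0$.

Now let $\theta\notin B$ and assume (3). Write $\delta$ for the derivative along $\delta\vartheta$. An exponentially decaying function whose moments all vanish is zero, since its Fourier transform is analytic. Hence
$$c_iG_i^\pm+\delta G_i^\pm\quad\text{is constant on every line parallel to }e_2. \tag{5}$$
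Parametrize such a line by $\zeta=\langle w_i,x\rangle+b_i^1$. On it, $\delta\zeta=\langle\delta w_i,x\rangle+\delta b^1_i$ is affine in $\zeta$.

*Good indices.* For good $i$, the function $G_i^\pm$ is a network with the single first-layer unit $\tanh\zeta$. Its later weight matrices have $\mathbb Q$-independent rows and no zero column. We claim that $\zeta$ and all its unit outputs are algebraically independent over $\mathbb C$.

We use the theorem of Ax (1971): if analytic germs $g_1,\dots,g_n$ in one variable are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(g_1,\dots,g_n,e^{g_1},\dots,e^{g_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

Suppose the claim holds for the layers below $\ell$, and let $n$ count the units in layers up to $\ell$. A rational combination of their preactivations is affine in $\zeta$ and in the outputs below layer $\ell$. By the induction hypothesis and row independence, it is constant only if it is trivial. Apply Ax's theorem to twice these preactivations. Since $e^{2z}=(1+\tanh z)/(1-\tanh z)$, the resulting field lies in the field generated by $\zeta$ and the $n$ outputs. These $n+1$ generators are therefore algebraically independent, which proves the claim.

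With $\delta a=0$ in case (a), equation (5) reads
$$\sum_j\Big[(c_ia_j+\delta a_j)h^H_j+a_j\big(1-(h^H_j)^2\big)\delta z^H_j\Big]=\text{const}.$$
Each $\delta z^\ell_j$ is a polynomial in $\zeta$ and the outputs below layer $\ell$. Comparing coefficients of $h^H_j$ and $(h^H_j)^2$ gives $\delta a=-c_ia$ and $\delta z^H=0$. Next, in this reduced network,
$$\delta z^\ell_j=\delta b^\ell_j+\sum_k\Big[\delta W^\ell_{jk}h^{\ell-1}_k+W^\ell_{jk}\big(1-(h^{\ell-1}_k)^2\big)\delta z^{\ell-1}_k\Big].$$
So $\delta z^\ell=0$ forces the variations of its layer-$\ell$ weights and biases to vanish. Since no column is zero, it also forces $\delta z^{\ell-1}=0$.

Descending through the layers, on every line, shows that the following variations vanish: those of all layers $\ell\ge3$, of column $i$ of $W^2$, of $(w_i,b_i^1)$, and of the two effective biases
$$b^2\pm\sum_{j\ne i}\varsigma_{ij}W^2\mathbf e_j .$$
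At least one index is good and at most one is bad. Using both signs, we obtain $\delta b^2=0$ and $\delta W^2=0$. All good indices have the same value $c_i=c$, which is zero in case (a).

*The bad index.* If $i$ is bad, regard $G=G_i^+$ as a function of $\zeta$ and write $\delta\zeta=\alpha\zeta+\beta$. Equation (5) now says that $(c_i-c)G+(\alpha\zeta+\beta)G'$ is constant. Thus $g=G'$ satisfies
$$(\alpha\zeta+\beta)g'=-(c_i-c+\alpha)g .$$
The function $g$ is analytic and decays exponentially at both ends. It is nonzero because $D_i\ne0$. If $\alpha\ne0$, it would be a multiple of a power of $|\alpha\zeta+\beta|$ for large $\zeta$. If $\alpha=0\ne\beta$, it would be an exponential on all of $\mathbb R$. Both are impossible.

Hence $\alpha=\beta=0$ on every line, so $\delta w_i=0$ and $\delta b_i^1=0$. Then $c_i=c$ as well. ∎

#### A.1.3 Prescribing the force along a curve

**Lemma 3.** *Let $\Gamma:[0,T']\to\Omega$ be a smooth curve of regular points along which every $\dot\tau_i>0$. Let $F(t)$ be a smooth vector field along it. In case (b), assume*
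$$\tfrac d{dt}\langle a,F_a\rangle=\langle F,\dot\Gamma\rangle. \tag{6}$$
*Then there is an available finite sum $\Phi=\sum_\mu\psi_\mu(\tau_{i(\mu)})M_\mu$ with $\nabla\Phi(\Gamma(t))=F(t)$ for all $t$.*

*In case (a), if $F$ vanishes near $T'$, each $\psi_\mu$ can be taken to vanish on a neighborhood of $[\tau_{i(\mu)}(\Gamma(T')),\infty)$.*

*Proof.* By compactness, finitely many $M_\mu\in\mathcal M_{i(\mu)}$ have the spanning property at every point of $\Gamma$.

Consider case (a). The pseudoinverse gives coefficients $\alpha_\mu$, smooth in $t$ and affine in $\lambda\in\mathbb R^m$, such that at $\Gamma(t)$,
$$\sum_{i(\mu)=i}\alpha_\mu M_\mu=\lambda_i,\qquad\sum_\mu\alpha_\mu\nabla M_\mu=F(t). \tag{7}$$
Choose $\lambda(t)$ by solving the linear differential equation
$$\dot\lambda_i=\sum_{i(\mu)=i}\alpha_\mu\langle\nabla M_\mu,\dot\Gamma\rangle,\qquad\lambda_i(T')=0. \tag{8}$$
Differentiating the first identity in (7) now gives $\sum_{i(\mu)=i}\dot\alpha_\mu M_\mu=0$ for each $i$.

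Since $\dot\tau_i>0$, we can define smooth functions by $\psi_\mu(\tau_{i(\mu)}(\Gamma(t)))=\alpha_\mu(t)$ and extend them to $\mathbb R$. Then
$$\nabla\Phi(\Gamma(t))=\sum_\mu\alpha_\mu\nabla M_\mu+\sum_i\frac{\nabla\tau_i}{\dot\tau_i}\sum_{i(\mu)=i}\dot\alpha_\mu M_\mu=F(t).$$
Lemma 1 shows that $\Phi$ is available. If $F$ vanishes near $T'$, so do $\lambda$ and $\alpha$, and we extend each $\psi_\mu$ by zero to the right.

In case (b), define $\lambda_m$ through (4) and solve (8) for $i<m$. The pseudoinverse is still smooth, because the rank is constant. The differential equation for $i=m$ follows from (6) by summation. The rest is unchanged. ∎

#### A.1.4 Choosing the curve and the dataset

Exclude the null set $\theta_0\in B$. Approximate $\gamma$ within $\varepsilon/4$ by a smooth admissible path $\gamma_1$ starting at $\theta_0$, and put $\tilde\gamma(t)=\gamma_1(t)+tv$.

The vectors $v$ for which $\tilde\gamma$ meets $B$ lie in the image of $(0,T]\times B$ under $(t,b)\mapsto(b-\gamma_1(t))/t$. By Lemma 2, this image is null. Also, $\dot\tau_i$ has the sign of $w_{i1}v_{i2}-w_{i2}v_{i1}$, where $w$ denotes the initial weights and $v_{i1},v_{i2}$ are the corresponding entries of $v$. All these signs are positive on a nonempty open cone. So we can choose $v$ with $T\|v\|\le\varepsilon/4$ such that $\tilde\gamma$ respects $\Omega$, avoids $B$, and has all $\dot\tau_i>0$.

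**The curve in case (b).** Let $a_0$ be the initial head and put $q(t)=\frac12\mathbb E_Pf(x;\tilde\gamma(t),a_0)^2$. Set $\Gamma=(\tilde\gamma,\rho a_0)$, where
$$\|a_0\|^2\ddot\rho=\|\dot{\tilde\gamma}\|^2/\rho-2q\dot\rho-\dot q\rho,\qquad\rho(0)=1,\quad\dot\rho(0)=0 .$$
This equation is (1) along $\Gamma$. It makes $\|a_0\|^2\rho\dot\rho+q\rho^2$ nondecreasing, hence nonnegative. Thus $\dot\rho\ge-q\rho/\|a_0\|^2$, and $\rho$ stays bounded away from zero. The equation then has linear growth, so its solution exists on $[0,T]$.

Put $F=\dot\Gamma+\nabla L_P(\Gamma)$. Linearity in the head gives
$$\langle a,\nabla_aL_P\rangle=L_P+\tfrac12\mathbb E_Pf^2-\tfrac12\mathbb E_Py^2 .$$
This identity proves (1) for actual runs, and it shows that (1) along $\Gamma$ is equivalent to (6). Lemma 3 gives an available $\Psi$ for which $\Gamma$ is a gradient-flow trajectory of $L_P-\Psi$. Put $P_1=P$.

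**The curve in case (a).** We also need to trap the run near $\theta_e=\tilde\gamma(T)$. The gradients $\nabla f(x;\theta_e)$, for $x\in O$, span $\mathbb R^p$. Indeed, a vector orthogonal to them solves (3) with $c=0$, by Lemma 1. Choose finitely many inputs whose gradients span, give them label zero, and mix them into $P$ with total probability $\eta/2$. Call the result $P_1$.

By regularity, there are $M_i\in\mathcal M_i$ with $M_i(\theta_e)\ne0$. Write $\tau_i^e=\tau_i(\theta_e)$ and, for a constant $A>0$, define
$$U(\theta)=\tfrac12\mathbb E_{P_1}\big(f(x;\theta)-f(x;\theta_e)\big)^2+A\sum_i(\tau_i-\tau_i^e)^2\frac{M_i(\theta)}{M_i(\theta_e)}.$$
Up to an additive constant, $U-L_{P_1}$ is available. The point $\theta_e$ is a nondegenerate local minimum of $U$, so nearby trajectories of $U$ approach it with decreasing distance.

Start the flow of $U$ at $\tilde\gamma(T-r)$, with $r$ small. At that point $\|\theta-\theta_e\|\le Cr$ and $\tau_i-\tau_i^e\le-cr$, where $c,C>0$ do not depend on $A$ or $r$. The vectors $\nabla\tau_i$ are nonzero and mutually orthogonal. So along this flow,
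$$\dot\tau_i=-2A\|\nabla\tau_i\|^2(\tau_i-\tau_i^e)+O(r)+O(Ar^2).$$
Take $A$ large and then $r$ small. Then $\dot\tau_i>0$ whenever $\tau_i-\tau_i^e\le-cr/2$. Hence all clocks increase for a short time $r'$, and never afterwards fall below their values at time $r'$.

Follow $\tilde\gamma$ until time $T-r$, then follow this trajectory. Smooth the corner within a time much shorter than $r'$, keeping the velocity close to the segment between the two one-sided velocities. This preserves regularity and $\dot\tau_i>0$. For small $r$ and $r'$, the resulting curve $\Gamma$ is within $3\varepsilon/4$ of $\gamma(\min\{t,T\})$ for all $t$.

Apply Lemma 3 on $[0,T-r+r']$ with $F=\dot\Gamma+\nabla U(\Gamma)$, which vanishes near the right endpoint. The resulting $\Phi$ vanishes near the rest of $\Gamma$ and near $\theta_e$. Thus all of $\Gamma$ is a gradient-flow trajectory of $U-\Phi$. Up to a constant, $U-\Phi=L_{P_1}-\Psi$ with $\Psi$ available.

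**The dataset.** In either case, approximate $\Psi$ in $C^1$, on a compact neighborhood of the closure of $\Gamma$, by $\sum_{j=1}^N\beta_jf(x_j;\cdot)$ with $x_j\in O$. Mix into $P_1$ the examples $(x_j,N\beta_j/\eta'')$, each with probability $\eta''/N$, where $\eta''\le\eta/2$. The resulting source has loss
$$L_{\widehat P}=(1-\eta'')L_{P_1}+\frac{\eta''}{2N}\sum_jf(x_j;\cdot)^2-\sum_j\beta_jf(x_j;\cdot)+\text{const}.$$
Choosing the approximation first and then $\eta''$ makes $\nabla L_{\widehat P}$ uniformly as close as we wish to the fixed smooth field $\nabla(L_{P_1}-\Psi)$. By Grönwall's inequality, its flow follows $\Gamma$ arbitrarily closely on any given finite interval. This proves (b).

For (a), take a ball around $\theta_e$, of radius below $\varepsilon/4$, on which $\Phi=0$ and on whose boundary $-\nabla U$ points strictly inward. For a good enough approximation, the flow of $L_{\widehat P}$ follows $\Gamma$ into this ball and cannot leave. Bounded gradient trajectories of real-analytic functions converge (Łojasiewicz, 1984). This proves (a). ∎

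### A.2 Proof of Theorem 2

We first build a switch in three dimensions, and then place $J$ switches in orthogonal subspaces.

Put $\omega_r=\sqrt m\,w_r/2$. Then $f(x)$ is the mean of $\max\{\langle\omega_r,x\rangle,0\}$ over the positive units minus its mean over the negative units. Give the examples unnormalized weights $p_i$ with sum $Z$, and measure time in units of $2Z$. Away from kinks, the flow is
$$\dot\omega_r=a_r\sum_ip_i\,(y_i-f(x_i))\,\mathbb I\{\langle\omega_r,x_i\rangle>0\}\,x_i .$$

For orthonormal $e_1,e_2,e_3$, a small $\nu>0$ and a time $t^*$, the switch consists of five examples:

| Input | Label | Weight |
|---|---|---|
| $\pm e_1$ | $\pm1$ | $1$ |
| $\pm e_2$ | $\pm1$ | $q=(\ln2)/t^*$ |
| $g=e_3+\nu(2e_2-e_1)$ | $1$ | $\nu^2$ |

Write $\xi_r=a_r\langle\omega_r,e_1\rangle$, $\zeta_r=a_r\langle\omega_r,e_2\rangle$ and $s_r=\langle\omega_r,e_3\rangle$.

**Lemma 4.** *Let $\nu$ be below an absolute constant, let $1\le\nu^2t^*\le\nu^{-1/4}$, and let $\|\omega_r(0)\|\le\nu^2$ for all $r$. The flow converges to zero loss. For all $t\ge0$, with errors $O(\nu^{1/4})$,*
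$$\xi_r\approx1-e^{-t},\qquad\zeta_r\approx1-e^{-qt},\qquad s_r\approx\mathbb I\{a_r=1\}\big(1-e^{-\nu^2(t-t^*)_+}\big).$$

*Proof.* We first work up to time $\bar T=\nu^{-5/2}$, for as long as all coordinates have magnitude at most $2$. The estimates will show that this bound is never reached.

*The symmetric pairs.* The example $g$ contributes $O(\nu^3)$ to $\dot\xi_r$ and $\dot\zeta_r$, and $\nu^3\ll q$. Consider a pair $\pm e$ of weight $p\in\{1,q\}$. Its contribution to the velocity of $a_r\langle\omega_r,e\rangle$ is $p$ times a convex combination of $1-f(e)$ and $1+f(-e)$. This also holds at kinks, by the Clarke sum rule with the pair treated as one term.

Near zero these velocities lie in $[p/2,2p]$. So by time $4\nu^2/p$, all these coordinates are positive and $O(\nu^2)$. While they stay positive, each has velocity $p(1-\text{mean})+O(\nu^3)$, where the mean is over units of the same sign. The mean is therefore $1-e^{-pt}+O(\sqrt\nu)$, and the spread is $O(\nu^2+\nu^3\bar T)=O(\sqrt\nu)$. Positivity persists: the velocities are positive while the mean is below $1/2$, and afterwards the spread is too small to reach zero.

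*The gate.* We have $\langle\omega_r,g\rangle=s_r+a_r\nu D_r$, where
$$D_r=2\zeta_r-\xi_r=1-2e^{-qt}+e^{-t}+O(\sqrt\nu).$$
Put $t_\pm=t^*\pm C\sqrt\nu/q$ with $C$ a large constant. Then $D_r\le-\sqrt\nu$ on $[1,t_-]$ and $D_r\ge\sqrt\nu$ on $[t_+,\bar T]$.

While $f(g)<1$, the coordinate $s_r$ is nondecreasing for positive units and nonincreasing for negative units. A negative unit is inactive on $g$ once $s_r<-C'\nu$, so it has $-C'\nu\le s_r\le\nu^2$. A positive unit has $s_r=O(\nu^2)$ at time $1$. It is then inactive on $g$ until $t_-$, since $\nu^{3/2}\gg\nu^2$. On $[t_-,t_+]$ it gains at most $O(\nu^{5/2}/q)=O(\nu^{1/4})$. In particular, $f(g)<1$ does hold up to $t_+$.

After $t_+$, negative units have $\langle\omega_r,g\rangle\le\nu^2-\nu^{3/2}<0$, so their $s_r$ is frozen. Positive units are all active on $g$ and share the velocity
$$\dot s_r=\nu^2\big(1-\bar s+O(\nu)\big),$$
where $\bar s$ is their mean. They remain active by the same positivity argument as above. Solving this equation proves the estimates up to $\bar T$.

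*Convergence.* At time $\bar T$, all residuals are $O(\sqrt\nu)$. Positive units are active exactly on $e_1,e_2,g$, and negative units exactly on $-e_1,-e_2$. While this pattern holds, each sign class translates rigidly. Its mean follows a least-squares flow with nearly orthonormal inputs. That flow converges to the nearest interpolant, with nonincreasing distance to it, so the displacement is always $O(\sqrt\nu)$.

All activation margins are of constant order, except that of the negative units on $g$. For those units, $s_r\le\nu^2$ stays fixed and $D_r=1+O(\sqrt\nu)$. Thus the pattern never changes, and the estimates hold for all time. ∎

Put $v_0=0$, and let $V$ have columns $v_j-v_{j-1}$. Since $V^\top V\preceq4JI$, we can set $C=(4JI-V^\top V)^{1/2}$. This standard dilation makes the vectors
$$e_3^j=\frac{(v_j-v_{j-1},\ C\mathbf e_j,\ 0)}{2\sqrt J}\in\mathbb R^n\times\mathbb R^J\times\mathbb R^{2J}$$
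orthonormal. Let $e_1^j,e_2^j$, for $1\le j\le J$, be the standard basis of the last $2J$ coordinates.

Place a switch on $(e_1^j,e_2^j,e_3^j)$ with $t_j^*=j\Lambda/\nu^2$. For a large absolute constant $C_0$, take
$$\Lambda=\ln(C_0J/\varepsilon),\qquad\nu=\Big(\frac{\varepsilon}{C_0J\Lambda}\Big)^4,\qquad\iota=\nu^2 .$$
The switches depend on orthogonal components of the weights, so each evolves as in Lemma 4. The remaining component stays at its initial value.

At time $(j+1)\Lambda/\nu^2$, switches $1,\dots,j$ have fired and the others have not, with errors $O(\nu^{1/4}+e^{-\Lambda})$. The first $n$ coordinates of $2\sqrt J\sum_{i\le j}e_3^i$ telescope to $v_j$. The other coordinates of the approximation in Lemma 4 depend on the $v_i$ only through $C$.

Since $\sqrt{Jm}\,w_r=2\sqrt J\,\omega_r$, the total error is $O(J\nu^{1/4}+Je^{-\Lambda})\le\varepsilon$. For $j=J$, the same holds at all later times. Finally, $Z\le5J$ and $\Theta=2Z\Lambda/\nu^2$, so all the stated quantities are polynomial. ∎

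### A.3 Proof of Corollary 1

Regard $u_c$ as a vector of $\mathbb R^{Kk}$ supported on block $c$, and put $v_j=K^{-1/2}\sum_{c\in S_j}u_c$. The Gram matrix $\langle v_i,v_j\rangle=|S_i\cap S_j|/K$ does not depend on the $u_c$.

For the two-layer network, apply Theorem 2 with $\varepsilon=\eta\Delta/\sqrt m$. For the deep network, take $d=Kk+2$, and let $\theta_j$ be $\theta_0$ with the unreserved input weights of the first unit replaced by $v_j$. Apply Theorem 1(a) with $\varepsilon=\eta\Delta$ to the piecewise linear path with $\gamma(j)=\theta_j$.

In both cases the first claim is immediate. Checkpoint $j$ is also within Euclidean distance $\eta\Delta$ of a vector that does not depend on $u_c$ for $c\notin S_j$. Two Gaussians with covariance $\Delta^2I$ and means this close are within $\eta$ in total variation. ∎

### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Condition on the side information and the learner's randomness.

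For the sign link, condition also on the $n$ inputs. At most $2^n$ predictors $\psi$ can then be returned. For each one, $u\mapsto\mathbb E[\psi(z)\operatorname{sign}\langle u,z\rangle]$ is odd and $1$-Lipschitz in geodesic distance. By Lévy's concentration inequality, it exceeds $t$ with probability at most $e^{-(k-2)t^2/2}$. A union bound proves the first claim.

For the cosine link, put $\varphi_u(z)=\cos(\sqrt k\langle u,z\rangle)$. In Gaussian $L^2$,
$$\langle\varphi_u,\varphi_v\rangle=\tfrac12\big(e^{-k\|u-v\|^2/2}+e^{-k\|u+v\|^2/2}\big).$$
This is at most $e^{-k/2}$ unless $|\langle u,v\rangle|>1/2$, which has probability at most $2e^{-k/8}$. Bounding the operator norm of $\mathbb E_u[\varphi_u\otimes\varphi_u]$ by its Hilbert–Schmidt norm gives, for $|\psi|\le1$,
$$\mathbb E_u\langle\psi,\varphi_u\rangle^2\le\big(\mathbb E_{u,v}\langle\varphi_u,\varphi_v\rangle^2\big)^{1/2}\le2e^{-k/16}.$$
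So $|\langle\psi,\varphi_u\rangle|>e^{-k/64}$ has probability at most $2e^{-k/32}$.

A query with values in $[-1,1]$ has the form $h_0(z)+yh_1(z)$ with $|h_1|\le1$. Let the oracle answer $\mathbb Eh_0$ whenever that is within tolerance. Under these answers, the queries and the final predictor do not depend on $u$. A union bound over these at most $e^{k/64}$ functions proves the second claim. ∎

*Proof of Proposition 2.* The function $\phi$ is entire, and $|\phi(t)-\phi(\infty)|\le R$ for $\operatorname{Re}t\ge0$. It has a positive real zero, so $|\phi|\le2R$ on that half-plane.

Jensen's formula on the disc of center $t_j$ and radius $t_j$ shows that $\phi$ has at most $\log_2(2R/\varepsilon)$ zeros within distance $t_j/2$ of $t_j$. Hence $[t_j,3t_j/2]$ contains at most $1+\log_2(2R/\varepsilon)$ of the given times. Choosing such intervals greedily from the left covers all the times with at most $1+\log_{3/2}(t_J/t_1)$ intervals. ∎
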